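# More Readings Can Hurt: Sharp Thresholds for Two-Stage Clustering of Irregularly Sampled Time Series via B-Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Time series are often clustered by fitting $d$ cubic B-spline coefficients to each series and applying trimmed $k$-means to the coefficients. Nguyen et al. proposed this for sparse and irregular sampling, with the Moore–Penrose inverse covering singular designs. We determine the limits of the proposal for equally spaced breakpoints, Poisson sampling with $m$ expected readings per series, and Gaussian classes with bounded parameters and separated mean curves. The results concern the population optimum of trimmed $k$-means as $d\to\infty$. If the trimming level $\alpha>0$ is below every class proportion, the misclassification rate tends to zero when $m\to\infty$ with $m\le d^{6/7-\epsilon}$, and again when $m\ge(4/21+\epsilon)\,d\log d$. When $d^{6/7}\ll m\le(4/21-\epsilon)\,d\log d$, it is asymptotically at least $1-\alpha$ times the rate of guessing. Both thresholds are sharp for every $\alpha\in(0,1)$.

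# 1 Introduction

Calcium imaging produces millions of time series, which makes it attractive to summarize each series separately before clustering. The two-stage method of Nguyen et al. [1] does this. Stage 1 computes ordinary least squares (OLS) B-spline coefficients. Stage 2 estimates centres by trimmed $k$-means and allocates each series to its nearest centre.

Sparse and irregular sampling is one of the stated motivations of [1]. For singular designs, [1, Remark 4] recommends the Moore–Penrose inverse and asserts that it has no unintended effects. Consistency of Stage 2 is obtained in [1, Prop. 3] under a finite covariance. In this article, we ask how far these claims extend when each series has its own random sampling times.

Clustering of spline coefficients goes back to [2], where consistency is proved for increasingly dense designs; trimming was added in [3]. In [4], the instability of separate fits to sparse curves motivated a mixed-effects model. The simulations of [5] show that $k$-means on regression spline coefficients deteriorates under missing data, and [6] gives a consistent alternative without separate fits. The behavior of untrimmed $k$-means under heavy tails is studied in [7]. For least squares with random design and local bases, order $d\log d$ readings are known to suffice for stability [8]. Lastly, the error of pseudoinverse methods with Gaussian-like designs is known to peak when the number of observations is near the dimension [9, 10]. We know of no earlier result that locates the sampling rates at which two-stage clustering fails.

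We prove that the failure occupies a whole window, from $d^{6/7}$ to $\frac4{21}d\log d$ readings, and that the method works on both sides of it, subject to the conditions on trimming in Theorem 1. The window extends from far below the interpolation point $m=d$ to far above it. We also show that the coefficients never have a finite mean under Poisson sampling, and that a different filter removes the window.

Three tools are adapted from earlier work: the spectral-norm analysis of $k$-means [11], the transfer of points between clusters as in Hartigan's method [12], and the exponential decay of inverses of band matrices [13]. We prove the versions that we need.

The model is given in Section 2, the results in Section 3, and conclusions in Section 4. All proofs are in the Appendix.

# 2 Statistical Model

Let $L=d-3$, and let $x(t)=(x_1(t),\dots,x_d(t))^T$ be the usual cubic B-spline system on $[0,L]$, with integer breakpoints and fourfold end knots [14]. Call $(j-1,j)$ *cell* $j$. The functions that do not vanish on cell $j$ are $x_j,\dots,x_{j+3}$. They are nonnegative, sum to one, and form a basis of the cubics there. Only finitely many such local bases occur, up to translation. Hence $\int(b^Tx)^2\asymp|b|^2$, where $|\cdot|$ is the Euclidean norm.

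A series has a class $G\in\{1,\dots,k\}$, with $k\ge2$ and $\mathbb P(G=c)=\pi_c>0$. Given $G=c$, its coefficient vector is $B\sim N(\mu_c,V_c)$. It is read at the points of an independent Poisson process on $[0,L]$ with intensity $\lambda=m/L$. The data are
$$Z=XB+\sigma E,$$
where $X$ has one row $x(t)^T$ per reading and $E$ is independent standard Gaussian noise. We keep $k$, the $\pi_c$, and $\sigma>0$ fixed. For a fixed $M$, we assume that
$$\|\mu_c\|_\infty\le M,\qquad V_c\preceq MI,\qquad|\mu_c-\mu_{c'}|^2\ge d/M\quad(c\ne c').\tag{1}$$
The last condition says that the mean curves are separated in time-averaged squared distance.

## 2.1 Stage 1: B-spline Filter

The filter of [1, Remark 4] is
$$U=(X^TX)^+X^TZ=X^+Z=PB+\xi,$$
where $P=X^+X$ is an orthogonal projection and $\xi=\sigma X^+E$. We take $U=0$ if there are no readings. Given $X$, the vector $\xi$ is centred Gaussian with covariance $\Sigma=\sigma^2X^+X^{+T}$.

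**Proposition 1.** *For every fixed $d\ge5$ and $m>0$, and every $s>0$, we have $\mathbb E|U|^s<\infty$ if and only if $s<1/3$.*

*Remark* 1. Thus the moment hypothesis of [1, Prop. 3] fails under Poisson sampling, however dense. The trimmed problem below remains well defined.

## 2.2 Stage 2: Clustering

Fix $\alpha\in(0,1)$. The population trimmed $k$-means problem is
$$\mathcal V_k=\min\ \mathbb E\big[|U-\nu_A|^2;\,A\ne0\big].\tag{2}$$
The minimum is over centres $\nu_1,\dots,\nu_k\in\mathbb R^d$ and randomized allocations $A\in\{0,\dots,k\}$ with $\mathbb P(A=0)=\alpha$. A minimizer exists for every distribution of $U$ [15]. We call a series *retained* if $A\ne0$.

Problem (2) is the target of Stage 2 when the number of series is unlimited. Take any minimizer and allocate every series to a nearest centre, as in [1, Rule (8)]. Let $\mathrm{Err}$ be the probability that this allocation differs from $G$, minimized over relabelings of the centres.

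# 3 Thresholds for the Two-stage Algorithm

Write $\pi_{\min}$ and $\pi_{\max}$ for the smallest and largest class proportions. Guessing the largest class has error $1-\pi_{\max}$.

**Theorem 1.** *Assume (1), fix $\epsilon>0$ and $\alpha\in(0,1)$, and let $d\to\infty$ with $m=m(d)\to\infty$.*

*(a) If $m/d^{6/7}\to\infty$ and $m\le(\frac4{21}-\epsilon)\,d\log d$, then*
$$\liminf\ \mathrm{Err}\ \ge\ (1-\alpha)(1-\pi_{\max}).$$

*(b) If $\alpha<\pi_{\min}$, and either $m\le d^{6/7-\epsilon}$ or $m\ge(\frac4{21}+\epsilon)\,d\log d$, then $\mathrm{Err}\to0$.*

*(c) For every $\alpha$, we have $\mathrm{Err}\to0$ if either*
$$d^{0.85}\le m\le d^{6/7-\epsilon}\qquad\text{or}\qquad\big(\tfrac4{21}+\epsilon\big)d\log d\le m\le\tfrac15\,d\log d.$$

*Remark* 2. By (a) and (c), neither $6/7$ nor $4/21$ can be improved at any trimming level, including the value $\alpha=0.9$ used in [1]. Part (a) holds for every sequence of models that satisfies (1).

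*Remark* 3. The two constants can be explained informally. Suppose that a B-spline contains only one reading in its support, at distance $\delta$ from an end. If neighboring readings determine the other coefficients, then its own coefficient has noise of order $\delta^{-3}$.

For small $\lambda$, this requires five nearby readings. The largest such spike has size $(d\lambda^5)^3$, and it overtakes the signal, which is of order $m$, at $m=d^{6/7}$.

For $\lambda=\kappa\log d$, the largest spike has size about $d^{3-12\kappa}$, and this sets the trimming radius. The first B-spline is supported on one cell only, so it produces such spikes more often than an interior one. Spending a centre on them saves about $d^{5-21\kappa}$ in (2). Separating two classes saves only order $d$. The two savings agree at $\kappa=4/21$.

The next result shows that the failure is caused by the filter and not by a lack of information.

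**Proposition 2.** *Assume (1) and $0<\alpha<\pi_{\min}$. If $U$ is replaced by $X^TZ$, then $\mathrm{Err}\to0$ whenever $d\to\infty$ and $m\to\infty$.*

# 4 Conclusions

Under Poisson sampling, the two-stage method cannot be extended to all sampling rates. Raising the number of readings from $d^{0.85}$ to $d$ turns a consistent clustering into an inconsistent one. Consistency returns only at $\frac4{21}d\log d$ readings. The zebrafish analysis in [1] uses the same sampling times at every voxel and is not affected by these results.

Some questions remain open. We do not analyze the immediate neighborhoods of the thresholds, finite numbers of series, or the column normalization used in the application of [1]. The factor $1-\alpha$ in (a) appears because our argument does not control the allocation of the trimmed series.

# Appendix

The constants in $\lesssim$ do not depend on $d$ or $m$, except in the proof of Proposition 1. "Whp" means with probability tending to one, $u$ denotes a deterministic unit vector, and $\eta\in(0,0.01)$ is a small fixed number. Put
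$$\tau=\|\Sigma\|^{1/2}=\sigma\|X^+\|,\qquad h=\min(\lambda,1)\sqrt d.$$

We use two facts about a Poisson process $\Pi$ of intensity $\lambda$ [16]. The Mecke formula states that, for $f\ge0$ and a sum over ordered tuples of distinct points,
$$\mathbb E\sum_{t_1,\dots,t_j}f(t,\Pi)=\lambda^j\int\mathbb Ef(t,\Pi\cup\{t_1,\dots,t_j\})\,dt.$$
The Poincaré inequality states that $\operatorname{Var}F\le\lambda\int\mathbb E\{F(\Pi\cup\{t\})-F(\Pi)\}^2dt$ for square-integrable $F$.

## The Size of the Filter

**Lemma 1.** *Let $q=\min(\lambda,1)^4\lambda e^{-4\lambda}$. For large $d$ and all $y\ge1$,*
$$\mathbb P(\|X^+\|<y)\le\exp(-c_0\,dq\,y^{-1/3}),$$
*where $c_0>0$ is absolute.*

*Proof.* Consider an interior cell $j$ and the following event. Cell $j-1$ has at least four readings. Cell $j$ has exactly one reading $t$, within $y^{-1/3}$ of its left end. Cells $j+1,j+2,j+3$ are empty. This event has probability $\gtrsim qy^{-1/3}$.

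On it, any $b\in\ker X$ vanishes in coordinates $j-1,\dots,j+2$, and hence also in coordinate $j+3$. So the coordinate vector $e_{j+3}$ is orthogonal to $\ker X$. Also $|Xe_{j+3}|=x_{j+3}(t)\le1/y$, which gives $\|X^+\|\ge y$. There are order $d$ disjoint windows of five cells, and their events are independent. ∎

**Lemma 2.** *Fix $J$ and $s<1/3$. Let $\Delta(t_1,\dots,t_j)=\det(x_{a_i}(t_l))_{i,l\le j}$ with $j\le J$. Then $|\Delta|^{-s}1\{\Delta\ne0\}$ has a uniformly bounded integral over $Q^j$, for intervals $Q$ of at most $J$ cells. Moreover, a submatrix $Y$ of $X$ of rank $j\in[1,J]$ satisfies $\|Y^+\|\lesssim|\Delta|^{-1}$ for each of its nonzero $j\times j$ minors $\Delta$.*

*Proof.* On a product of cells, $\Delta$ is one of finitely many polynomials, up to translation. Each has degree at most three in each variable. For a cubic $f$ with largest absolute coefficient $1$, the Remez inequality bounds the measure of $\{|f|\le\delta\}\cap[0,1]$ by a constant times $\delta^{1/3}$. Thus $\int_0^1|f|^{-s}\lesssim|f_i|^{-s}$ for any cubic $f$ and any nonzero coefficient $f_i$. Integrating one variable at a time proves the first claim.

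The $j$th singular value of $Y$ is at least that of any $j\times j$ submatrix. Since the entries are bounded, the latter is $\gtrsim|\Delta|$. ∎

*Proof of Proposition 1.* Lemma 2 and the Mecke formula give $\mathbb E\|X^+\|^s<\infty$ for $s<1/3$, and hence $\mathbb E|U|^s<\infty$.

Conversely, suppose that cell 2 has at least four readings and that cell 1 has exactly one, within $y^{-1/3}$ of $1$. This has probability $\gtrsim y^{-1/3}$. As $x_1(t)=(1-t)^3$, the argument of Lemma 1 gives $\tau\ge\sigma y$. Given $X$ and $B$, we have $|U|\ge\tau/2$ with probability at least $1/2$. So $\mathbb P(|U|\ge\sigma y/2)\gtrsim y^{-1/3}$ for all $y\ge1$. ∎

The next two lemmas construct functions $R_a\ge0$ of the design such that $\Sigma\preceq K\operatorname{diag}(R_a^2)$ for a constant $K$. Put $\Psi_a(y)=\mathbb E\min(R_a^2,y^2)$. Markov's inequality then gives
$$\mathbb P(\max_aR_a>y)+\mathbb P(|\xi|>y)\lesssim y^{-2}\sum_a\Psi_a(y).\tag{3}$$
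We also have
$$\mathbb E[(u^T\xi)^2;\,|\xi|\le2y]\lesssim\max_a\Psi_a(y).\tag{4}$$
To see this, condition on $X$ and diagonalize $\Sigma$. The cross terms vanish by symmetry, so the conditional expectation is $\lesssim u^Tf(\Sigma)u$, where $f(v)=vy^2/(v+y^2)$. Since $f$ is operator monotone, (4) follows.

**Lemma 3.** *If $\lambda\le1/8$, the $R_a$ can be chosen so that*
$$\Psi_a(y)\lesssim\lambda+\lambda^2y^{1+\eta}+\lambda^5y^{5/3+\eta}+\lambda^{30}y^2.$$
*Furthermore, with $\theta_c=\mathbb E[P]\mu_c$ and $c\ne c'$,*
$$\mathbb E|(PB)_a|\lesssim\lambda,\qquad\mathbb E\{u^T(PB-\theta_G)\}^2\lesssim\lambda,\qquad|\theta_c-\theta_{c'}|\gtrsim h.$$

*Proof.* Split the readings into maximal groups $Q$ in which consecutive readings are less than $4$ apart. Let $I_Q$ be the set of columns that are nonzero on $Q$, so that $|I_Q|\le4|Q|$. These sets are disjoint, and $X$ is block diagonal with blocks $X_Q$. Set $R_a=\|X_Q^+\|$ for $a\in I_Q$, and $R_a=0$ for the other columns.

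By the Mecke formula, column $a$ belongs to a group of size $j$ with probability at most $j(4\lambda)^j$. We bound $\Psi_a$ by group size, using $\min(R^2,y^2)\le R^sy^{2-s}$ and the Mecke formula.

- For $j=1$, we have $R_a\le2$.
- For $2\le j\le4$, Lagrange interpolation by a cubic gives $R_a\lesssim\max_i\prod_{l\ne i}|t_i-t_l|^{-1}$. Its power $s=1-\eta$ is locally integrable.
- For $5\le j<30$, apply Lemma 2 with $s=1/3-\eta$.
- For $j\ge30$, use the bound $y^2$.

These give the four terms.

For $a\in I_Q$, we have $|(PB)_a|\le|B_{I_Q}|$. Summing over group sizes gives $\mathbb E|(PB)_a|\lesssim\lambda$.

Next, $\mathbb E|Pu|^2\le4\lambda$, which controls the contribution of $B-\mu_G$ to the second moment. Adding a reading changes $P$ by a projection supported on the set $I_Q$ of the enlarged group. It therefore changes $u^TP\mu_c$ by at most $M|I_Q|^{1/2}|u_{I_Q}|$. The Poincaré inequality and the Mecke formula give
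$$\operatorname{Var}(u^TP\mu_c)\lesssim\sum_au_a^2\sum_jj^3(4\lambda)^j\lesssim\lambda.$$

Finally, let $v=\mu_c-\mu_{c'}$. Rows from distinct cells in one residue class modulo 4 are orthogonal and have norm at most one. Using only cells with exactly one reading, and averaging over the four residue classes, we obtain
$$v^T\mathbb E[P]v=\mathbb E|Pv|^2\ge\tfrac14\lambda e^{-\lambda}\int(v^Tx)^2\gtrsim\lambda|v|^2.$$
Hence $|\mathbb E[P]v|\gtrsim\lambda\sqrt d$. ∎

Call a cell *good* if it has four readings at mutual distances at least $\eta/12$, and *bad* otherwise. In a bad cell, all readings lie within $\eta/12$ of at most three of them. The Mecke formula bounds the probability of this by
$$\beta=4(1+\lambda)^3e^{-(1-\eta/2)\lambda}.$$

**Lemma 4.** *Let $\lambda\ge0.15\log d$, and let $n_a$ be the number of cells in the support of $x_a$. The $R_a$ can be chosen so that*
$$\Psi_a(y)\lesssim1+e^{-(1-\eta)n_a\lambda}y^{5/3+\eta}+d^{-10}y^2.$$
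*Furthermore, $\mathbb E\{u^T(PB-\mu_G)\}^2=o(d)$, uniformly in $u$.*

Here $n_a=4$, except for six columns with $1\le n_a\le3$.

*Proof.* Write $(Xb)_S$ for the entries of $Xb$ at the readings in a set $S$ of cells. Interpolation by cubics gives
$$|(b_j,\dots,b_{j+3})|\lesssim|(Xb)_{\{j\}}|\qquad\text{if cell $j$ is good.}\tag{5}$$
Set $R_a=1$ for each column whose support contains a good cell.

Every other column is supported inside a maximal run $Q$ of bad cells. Let $I_Q$ be the set of these columns, $N_Q$ the number of readings in $Q$, and $Y_Q$ the corresponding submatrix. For $a\in I_Q$, set
$$R_a=R_Q=1+(1+N_Q)^{1/2}\|Y_Q^+\|.$$

Let $b\perp\ker X$. Extension by zero maps $\ker Y_Q$ into $\ker X$, so $|b_{I_Q}|\le\|Y_Q^+\|\,|Y_Qb_{I_Q}|$. Every other column that meets $Q$ also meets a good cell adjacent to $Q$. Let $\bar Q$ be $Q$ together with its adjacent cells. Then (5) gives
$$|b_{I_Q}|\lesssim R_Q\,|(Xb)_{\bar Q}|.\tag{6}$$
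Summing (5) and (6) yields $\sum_ab_a^2/R_a^2\lesssim|Xb|^2$. Taking $b=X^+z$ proves that $\Sigma\preceq K\operatorname{diag}(R_a^2)$.

A given column lies in a run of more than 100 cells with probability $\lesssim\beta^{100}\lesssim d^{-10}$. Now fix an interval $Q$ of at most 100 cells, and let $s=1/3-\eta$. By Lemma 2,
$$R_Q^s\lesssim(1+N_Q)\Big(1+\sum|\Delta|^{-s}\Big),$$
where the sum is over the nonzero minors of $Y_Q$, which have order at most 103. A bad cell stays bad when readings are deleted. The Mecke formula and Lemma 2 therefore give
$$\mathbb E[R_Q^s;\ \text{all cells of $Q$ are bad}]\lesssim\lambda^{104}\beta^{|Q|}.$$
Since $a\in I_Q$ implies $|Q|\ge n_a$, the bound on $\Psi_a$ follows.

By (5), $\ker X$ is supported on the columns that meet no good cell. Thus $\mathbb E|(I-P)\mu_c|^2\le M^2d\beta=o(d)$, which gives the last claim. ∎

Suppose that $\lambda/\log d\to\kappa\in[0.16,0.2]$, and put $\gamma=3-12\kappa\ge0.6$. For any $\zeta>0$ and sufficiently small $\eta$, Lemmas 1 and 4 and (3) show that, whp,
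$$\tau\ge d^{\gamma-\zeta},\qquad|U|\le d^{\gamma+\zeta},\qquad\max_aR_a\le d^{\gamma+\zeta}.\tag{7}$$
Here we have also used that $|PB|\le|B|\lesssim\sqrt d$ whp.

## Properties of Trimmed $k$-means

For a minimizer of (2), put $D(z)=\min_c|z-\nu_c|$. Let the *radius* $r$ be the essential supremum of $D(U)$ on $\{A\ne0\}$. By optimality, the following hold almost surely: retained points go to a nearest centre, every point with $D(U)<r$ is retained, and each nonempty cluster has its centre as its mean.

**Lemma 5.** *The following hold for a minimizer with any fixed number of centres.*

*(i) If $|U|\le r_0$ whp, then $r\lesssim r_0$.*

*(ii) If $w=\nu_{c'}-\nu_c\ne0$, $u=w/|w|$, and $t>0$, then*
$$\mathbb P\{A=c,\ u^T(U-\nu_c)\ge|w|/2-t\}\le8t/|w|.$$

*(iii) For $U=X^+Z$ and $\delta>0$, we have $\mathbb P(|D(U)-r|\le\delta\mid X)\lesssim\sqrt{(r+\delta)\delta}/\tau$.*

*Proof.* (i) A centre at the origin shows that the optimal cost is at most $r_0^2$ for large $d$. With $K^2=2/(1-\alpha)$, Markov's inequality gives $\mathbb P(D(U)\le Kr_0)\ge(1-\alpha)/2$. So some centre has norm at most $(K+1)r_0$. Then $D(U)\le(K+2)r_0$ whp, and hence $r\le(K+2)r_0$.

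(ii) Call the event $F$, and let $p=\mathbb P(F)$. Transferring $F$ to cluster $c'$ raises the cost by at most $2|w|tp$. On $F$ we have $u^T(U-\nu_{c'})\le-|w|/2$. Replacing $\nu_{c'}$ by $\nu_{c'}-su$, with $s\ge0$, therefore changes the cost by at most a further $s^2-s|w|p$. Take $s=|w|p/2$. Optimality gives $|w|^2p^2/4\le2|w|tp$.

(iii) Condition also on $B$ and on the part of $\xi$ orthogonal to a top eigenvector of $\Sigma$. The remaining coordinate is Gaussian with standard deviation $\tau$. For each centre, the shell $\{\,||z-\nu_c|-r|\le\delta\}$ meets any line in a set of length at most $4\sqrt{(r+\delta)\delta}$. ∎

The next lemma applies to any sequence of random vectors $U$ and any scale $h>0$.

**Lemma 6.** *Let $|\theta_c|\le r_0$, let $|\theta_c-\theta_{c'}|\gtrsim h$ for $c\ne c'$, and put $W=U-\theta_G$. Suppose that $|W|\le r_0$ whp and that*
$$\sup_{y\ge r_0}\ \sup_u\ (r_0/y)^2\,\mathbb E[(u^TW)^2;\,|W|\le y]=o(h^2).\tag{8}$$
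*If $\mathbb P(G=c,A\ne0)\gtrsim1$ for every $c$, then $\mathrm{Err}\to0$.*

*Proof.* By Lemma 5(i), $r\le Kr_0$ for a constant $K$. Let $F=\{A\ne0,\ |W|>3(K+1)r_0\}$.

A centre $\nu$ that serves a point of $F$ has $|\nu|\ge2(K+1)r_0$. With $u=\nu/|\nu|$, all of its retained points satisfy $u^TW\ge|\nu|/2$ and $|W|\le2|\nu|$. Applying (8) with $y=2|\nu|$ gives $r_0^2\,\mathbb P(F)=o(h^2)$. Since $h\lesssim r_0$, also $\mathbb P(F)\to0$.

Let $H=\{A\ne0\}\setminus F$. Form a competitor that retains $H$ together with a subset of $\{A=0,\ |W|\le r_0\}$ of probability $\mathbb P(F)$, and sends each retained point to $\theta_G$. Optimality gives
$$\mathbb E[|W+\theta_G-\nu_A|^2;H]\le\mathbb E[|W|^2;H]+o(h^2).$$
Put $S=\mathbb E[|\theta_G-\nu_A|^2;H]$. The vector $\theta_G-\nu_A$ takes at most $k^2$ values on $H$. By Cauchy–Schwarz and (8), the cross term is $o(h)\sqrt S$. Hence $S=o(h^2)$.

Every class has probability $\gtrsim1$ in $H$, so every $\theta_c$ is within $o(h)$ of a centre. By separation, this matching is a bijection. A misallocation then requires $u^TW\gtrsim h$ for one of at most $k^2$ directions $u$. By (8) and Markov's inequality, this has vanishing probability. ∎

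*Proof of Proposition 2.* Let $\Gamma=\int xx^T$ and $\theta_c=\lambda\Gamma\mu_c$, and use the scale $h=\lambda\sqrt d$. The $\theta_c$ are $\gtrsim h$ apart. Given $B$, the variable $u^TX^TZ$ has mean $\lambda u^T\Gamma B$ and variance $\lambda\int(u^Tx)^2\{(B^Tx)^2+\sigma^2\}$. So $\mathbb E(u^TW)^2\lesssim\lambda+\lambda^2=o(h^2)$. Each class retains probability at least $\pi_c-\alpha$. Lemma 6 applies with $r_0$ sufficiently large. ∎

## Proof of Theorem 1(b) and (c)

We may pass to subsequences throughout. In the sparse case $m\le d^{6/7-\epsilon}$, take $\theta_c=\mathbb E[P]\mu_c$ and $r_0=d^{6/7}$. In the dense case, take $\theta_c=\mu_c$ and $r_0=d^{5/7}$. We claim that, for small $\eta$,
$$\max_a\Psi_a(r_0)=o(h^2),\qquad\sum_a\Psi_a(r_0)=o(r_0^2).\tag{9}$$

In the sparse case, $\lambda\lesssim d^{-1/7-\epsilon}$ and $h^2=\lambda^2d$. Lemma 3 bounds the two ratios in (9) by constant multiples of
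$$\frac1m+\frac{r_0^{1+\eta}+\lambda^3r_0^{5/3+\eta}+\lambda^{28}r_0^2}{d}\qquad\text{and}\qquad\frac m{r_0^2}+d\lambda^2r_0^{-1+\eta}+d\lambda^5r_0^{-1/3+\eta}+d\lambda^{30}.$$
Both tend to zero.

In the dense case, $h^2=d$. Lemma 4 bounds the ratios by constant multiples of
$$o(1)+d^{4/21+\eta}e^{-(1-\eta)\lambda}\qquad\text{and}\qquad o(1)+d^{16/21+\eta}e^{-4(1-\eta)\lambda}.$$
Both tend to zero because $\lambda\ge(4/21+\epsilon)\log d$. This proves (9).

Write $W=\xi+Y$, with $Y=PB-\theta_G$. Lemmas 3 and 4 give $\mathbb E(u^TY)^2=o(h^2)$. Also $|Y|\le|B|+M\sqrt d$, so $|Y|$ has a Gaussian tail beyond a constant multiple of $\sqrt d$. By (3) and (9), $|W|\le r_0$ whp. By (4),
$$\mathbb E[(u^TW)^2;|W|\le y]\lesssim\max_a\Psi_a(y)+\mathbb E(u^TY)^2+y^2\,\mathbb P(|Y|>y).$$
Since $\Psi_a(y)/y^2$ is nonincreasing, (8) follows. If $\alpha<\pi_{\min}$, every class retains probability at least $\pi_c-\alpha$. Lemma 6 proves (b).

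For (c), it remains to show that no class is trimmed away. Use the following coupling. Draw $B^{(c)}\sim N(\mu_c,V_c)$ for all $c$, and put $U^{(c)}=PB^{(c)}+\xi$. Draw $G$ independently of these variables, and set $U=U^{(G)}$. Whp, all the $U^{(c)}$ are within $\delta=K\sqrt d$ of one another, for a constant $K$.

In the first range of (c), Lemma 5(i) gives $r\lesssim d^{6/7}$, and Lemma 1 gives $\tau\ge d^{0.74}$ whp. In the second range, (7) and Lemma 5(i) give $r\lesssim d^{\gamma+\zeta}$ and $\tau\ge d^{\gamma-\zeta}$ whp, with $\gamma\ge0.6$ and $\zeta$ small. In both ranges, Lemma 5(iii) shows that $\mathbb P(|D(U)-r|\le\delta)\to0$. Hence $\mathbb P(D(U^{(c)})<r)\ge1-\alpha-o(1)$ for every $c$. Lemma 6 proves (c). ∎

## Proof of Theorem 1(a)

Put $g=\mathcal V_{k-1}-\mathcal V_k$. Step 1 shows that it suffices to prove $g/h^2\to\infty$. Steps 2 and 3 prove this in two ranges that, along subsequences, cover the hypothesis of (a).

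**Step 1: A large gain forces misallocation.** Suppose that $g/h^2\to\infty$, and take a minimizer with $k$ centres. Moving all of cluster $c$ to the centre $\nu_{c'}$ raises the cost by at most $|\nu_c-\nu_{c'}|^2$. So all pairs of centres are at least $\sqrt g$ apart.

Use the coupling above. We have $\mathbb E|u^TPB^{(c)}|\lesssim h$. For $\lambda\le1/8$, this follows from Lemma 3 and $\sum_a|u_a|\le\sqrt d$. Otherwise it follows from $\mathbb E|B^{(c)}|\lesssim\sqrt d$.

Let $t=(h\sqrt g)^{1/2}$, so that $h\ll t\ll\sqrt g$. By Markov's inequality, whp all the $U^{(c)}$ differ by less than $t$ in every direction that joins two centres. By Lemma 5(ii), with probability $1-\alpha-o(1)$ the point $U$ is retained and is farther than $t$ from every bisector between its centre and another one.

Consequently, with probability at least $1-\alpha-o(1)$, all the $U^{(c)}$ have the same unique nearest centre. This event and that centre are independent of $G$. On the event, the allocation is therefore wrong with conditional probability at least $1-\pi_{\max}$, under any relabeling.

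**Step 2: The range $\lambda\le0.16\log d$.** The quantity $(dq)^3/(h\sqrt d)$ is $\gtrsim d^2\lambda^{14}$ if $\lambda\le1$, and $\gtrsim d^{0.08}$ otherwise. It tends to infinity in both cases. By Lemma 1, there is a deterministic $T\gg h\sqrt d$ such that $\tau/T\to\infty$ in probability.

Take a minimizer with $k-1$ centres. One cluster $F$, with centre $\nu$, has probability at least $(1-\alpha)/k$. Considering a top eigenvector of $\Sigma$ shows that $|U-\nu|\ge T$ whp. So $\mathbb E[|U-\nu|\mid F]\gtrsim T$.

Average over $u\in\{\pm d^{-1/2}\}^d$ and apply Khintchine's inequality. This yields a direction $u$ with
$$a=\mathbb E\big[|u^T(U-\nu)|\ \big|\ F\big]\gtrsim T/\sqrt d.$$
Replacing $\nu$ by the two centres $\nu\pm au$ saves $\mathbb P(F)a^2$. Thus $g\gtrsim T^2/d\gg h^2$.

**Step 3: The range $\lambda/\log d\to\kappa\in[0.16,4/21)$.** Here $h^2=d$ and (7) holds. Let $X^\circ$ and $U^\circ$ be the design and the filtered vector after deleting the readings in cell 1. In particular, $U_1^\circ=0$.

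*(3a) The deletion has a small effect.* We show that $|U-U^\circ|=O_P(\sqrt{\log d})$. Let $\ell=\lfloor d^{0.1}\rfloor$. Whp, the first $\ell$ cells are good and each has $O(\log d)$ readings. We work on this event.

The deterministic part of the proof of Lemma 4 applies to $X^\circ$. As cell 2 is good, it shows that, given $X^\circ$ and $B$, each $U_a^\circ-B_a$ with $a=2,3,4$ is centred Gaussian with bounded variance. Let $z$ equal $Z-XU^\circ$ on cell 1 and zero elsewhere. Then $|z|=O_P(\sqrt{\log d})$.

The vector $v=U-U^\circ$ is orthogonal to $\ker X$. By the normal equations, $Xv$ is the projection of $z$ on the range of $X$. Hence $|Xv|\le|z|$, and $(Xb)^TXv=0$ whenever $b_1=\dots=b_4=0$.

Let $\mathcal E_j$ be the sum of the squared entries of $Xv$ over cells $j,\dots,L$. For $5\le j\le\ell$, take $b_a=v_a1\{a\ge j\}$. Then $Xb=Xv$ on cells $j,\dots,L$, and $Xb=0$ on cells $1,\dots,j-4$. On the three remaining cells, $Xb$ involves only $v_j,v_{j+1},v_{j+2}$, which are controlled by (5) for cell $j-1$. Orthogonality and Cauchy–Schwarz give
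$$\mathcal E_j\lesssim\sqrt{\log d}\,(\mathcal E_{j-3}-\mathcal E_j).$$
Iterating, $\mathcal E_\ell\le\exp(-d^{0.09})|z|^2$ for large $d$. All bad runs lie beyond cell $\ell$. So (5), (6), and (7) yield, whp,
$$|v|^2\lesssim|z|^2+\max_aR_a^2\,\mathcal E_\ell\lesssim|z|^2.$$

*(3b) An extra centre at the boundary.* Take a minimizer with $k-1$ centres, with distance function $D$ and radius $r$. Put $y=d^{\gamma-4\zeta}$ for a small $\zeta>0$. By (7) and Lemma 5(i), $r\lesssim d^{\gamma+\zeta}$. Lemma 5(iii) then gives
$$\mathbb P\{D(U)<r-(3k+1)y\}\ge1-\alpha-o(1).$$

Let $\Omega$ be the event that cell 2 is good, that $D(U^\circ)<r-3ky$, and that $|B_a|,|U_a^\circ|\le K$ for $a\le4$. By (3a), $\mathbb P(\Omega)\ge(1-\alpha)/2$ for a large constant $K$ and large $d$. The event $\Omega$ is independent of the sampling times and errors in cell 1.

Let $\Omega'$ be the event that cell 1 has exactly one reading $t$, and that $1-t\in[\frac12y^{-1/3},y^{-1/3}]$. Its probability is $\frac12\lambda e^{-\lambda}y^{-1/3}$.

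On $\Omega\cap\Omega'$, the first coefficient fits this reading exactly. All least squares solutions agree in coordinates $2,3,4$, because cell 2 is good. So $U=U^\circ+U_1e_1$, where
$$U_1=B_1+\frac{\sigma E(t)+\sum_{a=2}^4x_a(t)(B_a-U_a^\circ)}{(1-t)^3}.$$
Given everything except the error $E(t)$, this is Gaussian with mean $O(y)$ and standard deviation in $[\sigma y,8\sigma y]$.

Choose an interval $\mathcal I\subset[-3ky,3ky]$ of length $y$ that is at distance at least $y$ from the first coordinate of every centre. The event $F=\Omega\cap\Omega'\cap\{U_1\in\mathcal I\}$ has probability $\gtrsim\lambda e^{-\lambda}y^{-1/3}$. Its points satisfy $D(U)<r$, so they are retained.

Some cluster contains at least a fraction $1/k$ of $F$. Give that part a new centre, obtained by moving the first coordinate of its old centre a distance $y$ toward $\mathcal I$. Each of its squared distances falls by at least $y^2$. Therefore
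$$g\gtrsim\lambda e^{-\lambda}y^{5/3}=d^{\,5-21\kappa-20\zeta/3+o(1)}.$$
Since $\kappa<4/21$, the exponent exceeds one for small $\zeta$. Hence $g/h^2\to\infty$. ∎

# References

[1] H. D. Nguyen, J. F. P. Ullmann, G. J. McLachlan, V. Voleti, W. Li, E. M. C. Hillman, D. C. Reutens, and A. L. Janke. Whole-volume clustering of time series data from zebrafish brain calcium images via mixture modeling. arXiv preprint, 2016.

[2] C. Abraham, P. A. Cornillon, E. Matzner-Løber, and N. Molinari. Unsupervised curve clustering using B-splines. *Scandinavian Journal of Statistics*, 30, 2003.

[3] L. A. García-Escudero and A. Gordaliza. A proposal for robust curve clustering. *Journal of Classification*, 22, 2005.

[4] G. M. James and C. A. Sugar. Clustering for sparsely sampled functional data. *Journal of the American Statistical Association*, 98, 2003.

[5] C. Iorio, G. Frasso, A. D'Ambrosio, and R. Siciliano. Parsimonious time series clustering. arXiv:1509.00729.

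[6] M. Yamamoto and Y. Terada. $K$-means clustering for sparsely observed longitudinal data. arXiv:2411.08256.

[7] M. Blanchard, A. Q. Jaffe, and N. Zhivotovskiy. Consistency and inconsistency in $k$-means clustering. arXiv:2507.06226.

[8] A. Cohen, M. A. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics*, 13, 2013.

[9] Š. Raudys and R. P. W. Duin. Expected classification error of the Fisher linear classifier with pseudo-inverse covariance matrix. *Pattern Recognition Letters*, 19, 1998.

[10] T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 50, 2022.

[11] A. Kumar and R. Kannan. Clustering with spectral norm and the $k$-means algorithm. *FOCS*, 2010.

[12] M. Telgarsky and A. Vattani. Hartigan's method: $k$-means clustering without Voronoi. *AISTATS*, 2010.

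[13] S. Demko. Inverses of band matrices and local convergence of spline projections. *SIAM Journal on Numerical Analysis*, 14, 1977.

[14] C. de Boor. *A Practical Guide to Splines*. Springer, 2001.

[15] J. A. Cuesta-Albertos, A. Gordaliza, and C. Matrán. Trimmed $k$-means: an attempt to robustify quantizers. *Annals of Statistics*, 25, 1997.

[16] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
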